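# Regularized Semi-Unbalanced Optimal Transport in Nearly Linear Work and Depth $\sqrt{\rho/\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mignon, Galerne, Hidane, Louchet and Mille proved that Sinkhorn's algorithm for regularized semi-unbalanced optimal transport (RSUOT) converges linearly. Let $\kappa=\rho/\varepsilon$ be the ratio of the marginal penalty to the regularization. Up to logarithms, their theorem gives $\kappa$ successive iterations and $NM\kappa$ operations for measures with $N$ and $M$ atoms. We give a randomized parallel algorithm that reaches the same uniform accuracy on the potentials in depth $\tilde O(\sqrt\kappa)$ with only $\tilde O(NM+(N+M)\sqrt\kappa)$ operations, for an arbitrary cost matrix that is never stored. When $\kappa\le\min(N,M)^2$, the whole run thus takes the work of polylogarithmically many Sinkhorn iterations, while its depth depends only polylogarithmically on the number of atoms. For balanced transport with error $\delta$, this lowers the work of the known methods of depth $\tilde O(1/\delta)$ from $\tilde O(NM/\delta)$ to $\tilde O(NM+(N+M)/\delta)$.

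## 1 Introduction

Semi-unbalanced transport compares the patches of an image with those of a reference while allowing part of the reference to be ignored [20]. It is computed by Sinkhorn's algorithm, which parallelizes well and needs little memory, but slows down as the regularization decreases. Two resources are affected: the *work*, or total number of operations, and the *depth*, or length of the longest chain of dependent operations. In this article we ask whether the work can be brought down to the size of the cost matrix while the depth is reduced as well.

### 1.1 Related Work

**Sinkhorn's Algorithm with Relaxed Marginals**

The linear convergence in [20, Theorem 11] comes from a contraction of ratio $\kappa/(1+\kappa)$, as in the fully unbalanced case [11]. Complexity bounds were derived in [19, 22], and a translation-invariant variant in [25]. For a $\chi^2$ penalty, Genans [16] obtains an iteration count of order $\sqrt\kappa$ near the optimum; the global bound has an additional polynomial factor in the number of atoms. All these methods read the whole cost matrix at every iteration.

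**Parallel Solvers**

For balanced transport with costs in $[0,1]$, the methods of [4, 18] have depth $\tilde O(1/\delta)$ and work $\tilde O(NM/\delta)$. See [17] for regularized problems and [8] for linear-memory methods. Box-constrained Newton methods [2, 13] take $\tilde O(R)$ steps when the logarithms of the optimal scalings are bounded by $R$. Here again, the work is $NM$ times the number of steps.

**Flow Algorithms**

Convex flow problems, including entropic transport, can be solved in almost linear work [10], and near-linear work was recently announced for linear costs [27]. These algorithms are sequential and store the graph. For linear costs, a parallel interior point method has nearly linear work on dense graphs and depth $\tilde O(\sqrt{N+M})$ [5]. Subquadratic memory is achieved in [7] with $\tilde O(\sqrt{N+M})$ passes.

### 1.2 Contributions and Plan of the Paper

Our main result, Theorem 2, gives nearly linear work and depth $\tilde O(\sqrt\kappa)$ *in the same run*. Accelerating a method that sweeps the cost matrix would leave the product $NM\sqrt\kappa$, and the flow algorithms above have depth polynomial in $N+M$. To our knowledge the combination is new, also for balanced transport.

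The main new device is a damped Newton iteration with barriers that limit the *accumulated* relative motion of every pair of potentials. As a result, each cost entry needs to be revisited only polylogarithmically often.

Several ingredients are borrowed. We use $\varepsilon$-scaling [24], and a level-set argument of the kind used for densest subgraphs [23]. Our outer loop follows [13], and our sparsifiers are a variant of those of [1]. Exponential barriers are classical [15], lazy updates are central to [6], and the sampling of constraints follows Clarkson [12]. Lemma 9 is a componentwise form of gradient-regularized Newton steps [14].

Section 2 states the result. Section 3 reduces it to a sparse problem with many constraints, which Section 4 solves. Section 5 concludes, and the proofs are in the appendices.

## 2 Regularized Semi-Unbalanced Optimal Transport

Let $a\in\mathbb R^N$ and $b\in\mathbb R^M$ be positive probability vectors, and let $C=(c_{ij})$ be a nonnegative matrix with largest entry $\|C\|_\infty$. The marginals of a plan $\pi$ are $\pi_1$ and $\pi_2$. We set $n=N+M$ and $\kappa=\rho/\varepsilon$, and denote by $V$ the disjoint union of the row and column indices.

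For a target accuracy $\delta$, let $U$ be an upper bound on $n$, $1/a_i$, $1/b_j$, $\kappa$, $\|C\|_\infty/\varepsilon$ and $\varepsilon/\delta$. We take $U$ larger than a suitable absolute constant and put $L=\log U$. The notation $\tilde O$ hides powers of $L$, and *polynomially bounded* means at most $U^{O(1)}$. In auxiliary statements, $c$ is an arbitrary fixed constant, and *with high probability* means with failure probability at most $(n+L)^{-c}$.

### 2.1 Background on Sinkhorn's Algorithm

The RSUOT cost of [20] is
$$\mathrm{RSUOT}^\rho_\varepsilon=\min_{\pi\ge0,\ \pi_1=a}\ \langle C,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi|a\otimes b)+\rho\,\mathrm{KL}(\pi_2|b).$$
The case $\varepsilon=0$ is denoted $\mathrm{SUOT}^\rho$. For $\varepsilon>0$, the cost is the maximum of
$$\mathcal J(f,g)=\langle a,f\rangle-\rho\sum_jb_j\big(e^{-g_j/\rho}-1\big)-\varepsilon\sum_{i,j}a_ib_j\big(e^{(f_i+g_j-c_{ij})/\varepsilon}-1\big).$$
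The partial maximizers of $\mathcal J$ are
$$F(g)_i=-\varepsilon\log\sum_jb_je^{(g_j-c_{ij})/\varepsilon},\qquad G(f)_j=-\frac{\kappa\varepsilon}{1+\kappa}\log\sum_ia_ie^{(f_i-c_{ij})/\varepsilon}.$$

In the sup norm, $F$ is $1$-Lipschitz and $G$ is $\frac{\kappa}{1+\kappa}$-Lipschitz. Alternating them converges to the unique maximizer $(f^\star,g^\star)$ [20, Theorem 11]. The optimal plan $\pi^\star_{ij}=a_ib_je^{(f^\star_i+g^\star_j-c_{ij})/\varepsilon}$ has marginals $a$ and $b\odot e^{-g^\star/\rho}$.

### 2.2 Motivation

Adding a constant $t$ to $f$ adds exactly $\kappa t/(1+\kappa)$ to $F(G(f))$. The rate of [20] is therefore sharp for that iteration, and an improvement requires another algorithm.

One can replace the current plan by a sparse sample and optimize the sample. The difficulty is that a discarded entry may become dominant when the potentials move, and searching for such entries at every step costs $NM$ again. We will reexamine an entry only when its two potentials have moved appreciably relative to each other, and arrange for this to happen rarely.

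### 2.3 Work and Depth of RSUOT

**Definition 1** (Complexity). *An algorithm has complexity $(\mathsf W,\mathsf D)$ if, for every $P\ge1$, it runs on a parallel random access machine with $P$ processors in time $\tilde O(\mathsf W/P+\mathsf D)$ and memory $\tilde O(n+P)$. Real arithmetic, $\exp$, $\log$, uniform random draws and the evaluation of one entry $c_{ij}$ take unit time.*

**Theorem 2** (Fast parallel resolution of RSUOT). *Let $0<\varepsilon\le\rho$ and $\delta>0$. There is a randomized algorithm of complexity*
$$\big(NM+(N+M)\sqrt\kappa,\ \sqrt\kappa\big)$$
*that, with probability at least $2/3$, returns $(f,g)$ with $f=F(g)$ and*
$$\|f-f^\star\|_\infty\le\delta,\qquad\|g-g^\star\|_\infty\le\delta,\qquad 0\le\mathrm{RSUOT}^\rho_\varepsilon-\mathcal J(f,g)\le\delta .$$
*It evaluates each entry of $C$ only $\tilde O(1)$ times.*

The proof is given in Appendix A.1. When $\varepsilon>\rho$, Sinkhorn's algorithm already halves the error at each iteration.

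**Remark 3.** *The output can be checked, since $\|f-f^\star\|_\infty\le(1+\kappa)\|f-F(G(f))\|_\infty$. Work of order $NM$ is unavoidable in general. Indeed, take $N=M$, uniform weights and $C\equiv1$. Setting one entry to zero lowers the cost by at least $1/N-\varepsilon\log N$, so for small $\varepsilon$ and $\delta$ an algorithm must search for that entry.*

**Corollary 4** (Unregularized problems). *Let $\tilde O$ also hide logarithms of $\rho/\delta$ and $\|C\|_\infty/\delta$.*

*(i) For $\delta\le\rho$, the cost $\mathrm{SUOT}^\rho$ can be approximated within $\delta$ with complexity $(NM+n\sqrt{\rho/\delta},\ \sqrt{\rho/\delta})$.*

*(ii) For $\delta\le\|C\|_\infty$, an implicitly represented coupling of $a$ and $b$ whose cost is within $\delta$ of optimal can be computed with complexity $(NM+n\|C\|_\infty/\delta,\ \|C\|_\infty/\delta)$.*

The proof is given in Appendix A.2.

## 3 Resolution by Sparse Models

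### 3.1 Halving the Regularization

The factor $\sqrt\kappa$ comes from the following estimate, proved in Appendix B.1.

**Proposition 5** (Displacement of the potentials). *For $\varepsilon\le\rho$, the optimal potentials at regularizations $\varepsilon$ and $2\varepsilon$ satisfy $\|f^\star_\varepsilon-f^\star_{2\varepsilon}\|_\infty\le90\,\varepsilon L\sqrt\kappa$.*

### 3.2 Exponential Sums and Their Sparse Models

We call *exponential sum* a function on $\mathbb R^V$ of the form
$$\Psi(x)=\sum_ew_e(x)-\sum_ia_ix_i,\qquad w_e(x)=w_e(0)\exp(x_e),\qquad x_e=\langle\chi_e,x\rangle,$$
with positive coefficients $w_e(0)$. It has *pair terms* $e=(i,j)$, for which $x_e=x_i-x_j$. It also has $O(n)$ *single terms*, for which $x_e=t_ex_v$ with $v\in V$ and $|t_e|\le1$.

**Proposition 6** (Minimization of exponential sums). *Let $\Psi$ have one term for each pair, with coefficients available in unit time. Suppose that the set $\{\Psi\le\Psi(x^0)+1\}$ has diameter at most $R\ge1$ in the sup norm. Suppose also that $R$, and the $w_e$ on this set, are polynomially bounded. Then a point with $\Psi(x)\le\min\Psi+U^{-c}$ can be found with high probability, with complexity $(NM+nR,R)$.*

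The proof, in Appendix B.2, alternates the next two results.

**Lemma 7** (Sparsification). *Let $A\in\mathbb R_+^{N\times M}$ have entries available in unit time, the nonzero ones lying in $[U^{-c},U^c]$, and let $1/\eta=\tilde O(1)$. With complexity $(NM,1)$ and high probability, one can compute $\tilde A\ge0$, with $\tilde O(n)$ nonzero entries all in the support of $A$, such that*
$$\Big|\sum_{i,j}(\tilde A-A)_{ij}z_i\bar z_j\Big|\le\eta\sum_{i,j}A_{ij}|z_i-z_j|^2+U^{-c}\tag{1}$$
*for all $z\in\mathbb C^V$ with $|z_v|=1$.*

**Proposition 8** (Progress on a sparse model). *Let $m$ be an exponential sum with $\tilde O(n)$ terms and polynomially bounded coefficients, and let $R\ge1$ be polynomially bounded. Given numbers $s_{ij}\ge1$ available in unit time, call $x$ admissible if $x_i-x_j\le s_{ij}$ for all pairs. With complexity $(NM+nR,R)$ and high probability, one can compute an admissible $x$ such that*
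$$m(0)-m(x)\ge\frac{m(0)-m(x^\circ)}{K}-U^{-c}$$
*for every admissible $x^\circ$ with $\|x^\circ\|_\infty\le R$. Here $1\le K=\tilde O(1)$ does not depend on the number of terms. Each $s_{ij}$ is evaluated $\tilde O(1)$ times.*

The proofs are given in Appendices B.3 and C.3.

## 4 Resolution of a Sparse Model

This section describes the algorithm behind Proposition 8. For a large constant $c_1$, its parameters are
$$\zeta=U^{-c_1},\qquad\sigma=\frac1L,\qquad p=\lceil\log_2NM\rceil,\qquad\xi=\frac{\sigma}{4(p+2)},$$
$$q=\frac{8\log(1/\zeta)}{\xi},\qquad\gamma=\frac\sigma{2q},\qquad T=\lceil R/\gamma\rceil .$$
It starts from $x=0$ and makes $T$ steps $h$ with $\|h\|_\infty\le\gamma$.

### 4.1 Damped Newton Steps

**Lemma 9** (Bounded step). *Let $H=\sum_e\psi_e\chi_e\chi_e^T$ have $\tilde O(n)$ terms with $0\le\psi_e\le U^c$, and let $\|\mu\|_1\le U^c$. There is $\lambda=\gamma/\Theta(L)$, independent of $H$ and $\mu$, with the following property. With complexity $(n,1)$ and failure probability $U^{-c}$, one can compute $h=\mathrm{Step}(H,\mu)$ such that $\|h\|_\infty\le\gamma$ and*
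$$\lambda\|\mu+Hh\|_1+\langle\mu,h\rangle+\tfrac12h^THh\le\zeta.\tag{2}$$

### 4.2 Monitoring All Pairs

For a pair $e=(i,j)$, define its accumulated motion and its normalized slack by
$$D_e=1+\sum_{\text{past steps}}|h_e|,\qquad u_e=\frac{s_e-x_e}{D_e}.$$
These numbers are not stored. We estimate them from ordered partitions of $V$.

For each scale $\tau=1,2,4,\dots$, up to the first power of two above $256T$, we keep $\tilde O(1)$ ordered partitions, each starting as a single block. Let $J=\tilde O(1)$ be their total number. After a step $h$, each partition draws its own threshold $z$ uniformly in $[-\tau/2,\tau/2]$. It replaces every block $B$ by $B\cap\{h>z\}$ followed by $B\cap\{h\le z\}$, and deletes empty blocks. A partition *separates* $(i,j)$ when it first places $i$ and $j$ in different blocks.

**Lemma 10** (Estimates). *There are estimates $\hat D_e\ge1$ and $\hat u_e$, computed in $O(J)$ operations from $s_e$ and the relative order of $i$ and $j$ in the partitions, with the following property. Even if the steps are chosen adaptively, with probability $1-U^{-c}$ we have, for all pairs and times,*
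$$|\hat D_e-D_e|\le\gamma D_e,\qquad|\hat u_e-u_e|\le\gamma(1+|u_e|).\tag{3}$$

Lemmas 9 and 10 are proved in Appendices C.1 and C.2.

Put $\theta_l=\sigma/2-l\xi$ for $0\le l\le p+2$, so that $\theta_{p+2}=\sigma/4$. The *level* of $e$ is the largest $l$ with $\hat u_e\le\theta_l$, or $-1$ if there is none. It can change only when a partition separates $e$.

### 4.3 Barriers and the Algorithm

A *barrier* on a pair $e$ stores $s_e$ and a number $d$. This number starts at the current $\hat D_e$ and increases by $|h_e|$ at each later step. The ratio and the weight of the barrier are
$$v=\frac{s_e-x_e}{d},\qquad w=\zeta\exp\big(q(\bar v-v)\big),$$
where $\bar v$ is the ratio at creation. Its slope is $\varphi=qw/d$ and its curvature is $\psi=q^2w/d^2$. For a term of $m$, we set $\varphi=\psi=w=w_e(x)$.

At time $t$, let $W_t$ be the total weight of the barriers. With the $d$'s frozen, the gradient and Hessian of $m+W_t$ are
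$$\nabla_t=\sum\varphi\chi_e-(a,\mathbf 0_M),\qquad H_t=\sum\psi\chi_e\chi_e^T,$$
where the sums run over terms and barriers. We split $\nabla_t=r_t+y_t$. The linearization error $y_t$ is corrected at once, and the remainder $r_t$ gradually.

**Algorithm 1**

1. Set $x_0=0$, with no barriers. Let $h^{\rm init}=\mathrm{Step}(H_0,\nabla_0)$ and $y_0=-H_0h^{\rm init}$.
2. For $t=0,\dots,T-1$:
   - Set $k_t=8+t/2$, $r_t=\nabla_t-y_t$ and $h=\mathrm{Step}(H_t,\ r_t/k_t+y_t)$.
   - Set $x_{t+1}=x_t+h$ and update the barriers.
   - Set $y_{t+1}=\sum(\varphi^{\rm new}-\varphi-\psi h_e)\chi_e$, summing over the terms of $m$ and the barriers that had $v\le\sigma$ before the step.
   - Refine the partitions. Each time a partition separates a pair, *inspect* the pair: if its new level is $l\ge0$, create a barrier on it with probability $\min(1,2^{l-p})$, using a fresh coin.
3. Return the point with the smallest value of $m$ among $h^{\rm init}/4,x_0,\dots,x_T$.

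The run is aborted if the number of barriers would exceed a bound $B_{\max}=\tilde O(n)$, fixed in Appendix C.3.

## 5 Conclusion

We replaced the work $NM\kappa$ and depth $\kappa$ of [20, Theorem 11] by work $NM+(N+M)\sqrt\kappa$ and depth $\sqrt\kappa$, up to logarithms, with the same accuracy criterion and nearly the same memory. The result is theoretical: it assumes exact arithmetic, the logarithmic factors are large, and the algorithm has not been implemented. We do not claim that the depth is optimal. Whether the term $(N+M)\sqrt\kappa$ can be removed at this depth is left open.

## A Proofs of Section 2.3

We first record an inequality used twice below. Let an exponential sum $\Psi$ have a minimizer $x^\star$, and write $w_e=w_e(x)$ and $w_e^\star=w_e(x^\star)$. From $\nabla\Psi(x^\star)=0$ and $t-1-\log t\ge(\sqrt t-1)^2$ we get
$$\Psi(x)-\Psi(x^\star)=\sum_e\Big(w_e-w_e^\star-w_e^\star\log\frac{w_e}{w_e^\star}\Big)\ge\sum_e\big(\sqrt{w_e}-\sqrt{w_e^\star}\big)^2.\tag{4}$$

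### A.1 Proof of Theorem 2

The vector $g^\star=G(f^\star)$ has oscillation at most $\|C\|_\infty$, and $\sum_jb_je^{-g_j^\star/\rho}=1$. Hence $\|g^\star\|_\infty\le\|C\|_\infty$ and $\|f^\star\|_\infty\le2\|C\|_\infty$.

Start at the first regularization $2^k\varepsilon$ that exceeds $\rho$. There, $O(L)$ Sinkhorn iterations from $f=0$ give error at most $\varepsilon$. Then halve the regularization $k=O(L)$ times. It suffices to describe one stage, whose regularization we again call $\varepsilon$.

We are given $f$ with $\|f-f^\star_{2\varepsilon}\|_\infty\le2\varepsilon$. In the variable $x=(f/\varepsilon,-g/\varepsilon)$, the function $-\mathcal J/\varepsilon$ is, up to a constant, an exponential sum $\Psi_0$ with terms
$$a_ib_je^{x_i-x_j-c_{ij}/\varepsilon}\qquad\text{and}\qquad\kappa b_je^{x_j/\kappa}.$$
Let $x^\star$ be its minimizer, and let $x^0$ correspond to $(F(G(f)),G(f))$. By Proposition 5 and nonexpansiveness,
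$$\|x^0-x^\star\|_\infty\le R_0:=92L\sqrt\kappa .$$
At $x^0$, the pair terms sum to $1$ and the single terms to at most $\kappa e^{R_0/\kappa}\le U^{93}$. So $\Psi_0(x^0)-\min\Psi_0$ is polynomially bounded.

Consider the exponential sum
$$\Psi(x)=\Psi_0(x)+U^{-12}\sum_{v\in V}\cosh\frac{x_v-x_v^0}{R_0}.$$
On $\{\Psi\le\Psi(x^0)+1\}$, each hyperbolic cosine is polynomially bounded. This set therefore has diameter $R=O(LR_0)=\tilde O(\sqrt\kappa)$, and all terms are polynomially bounded on it. Proposition 6 gives $x$ with $\Psi(x)\le\min\Psi+U^{-11}$. The added sum is at most $2U^{-11}$ at $x^\star$, so
$$\Psi_0(x)-\min\Psi_0\le U^{-10}.$$

Fix a row $i$, and choose $j$ with $\pi^\star_{ij}\ge a_i/M\ge U^{-2}$. At $x^\star$, both the term $(i,j)$ and the single term of $j$ are at least $U^{-2}$. By (4) for $\Psi_0$, their logarithms at $x$ and at $x^\star$ differ by at most $4U^{-4}$. Hence
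$$|x_i-x_i^\star|\le4(1+\kappa)U^{-4}\le1/U.$$
The new $f$ thus has error at most $\varepsilon/U$, which allows the next stage.

After the last stage we return $(F(G(f)),G(f))$. Both components are within $\varepsilon/U\le\delta$ of the optimum, and these updates do not decrease $\mathcal J$. The complexity is that of $O(L)$ calls to Proposition 6 and $O(L)$ Sinkhorn iterations. A union bound gives the success probability. ∎

### A.2 Proof of Corollary 4

A plan with $\pi_1=a$ satisfies $\pi_{ij}\le a_i$, so $\mathrm{KL}(\pi|a\otimes b)\le\log(1/\min_jb_j)$. Take $\varepsilon=\delta/(1+\log(1/\min_jb_j))$. Then $0\le\mathrm{RSUOT}^\rho_\varepsilon-\mathrm{SUOT}^\rho\le\delta$, which gives (i) with error $O(\delta)$.

For (ii), also take $\rho=\|C\|_\infty^2/\delta$. The cost of $\pi^\star$ exceeds the balanced optimum by at most $\delta$, and $\|g^\star\|_\infty/\rho\le\delta/\|C\|_\infty$. Apply Theorem 2 with accuracy $\varepsilon\delta/\|C\|_\infty$. The resulting plan is entrywise within a factor $e^{2\delta/\|C\|_\infty}$ of $\pi^\star$. It therefore has excess cost $O(\delta)$ and marginal error $O(\delta/\|C\|_\infty)$ in $\ell^1$.

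The rounding of [3] consists of two diagonal scalings and a rank-one correction. It returns a coupling whose $\ell^1$ distance to the plan is at most twice the marginal error. In both parts, it remains to divide $\delta$ by a constant. ∎

## B Proofs of Section 3

### B.1 Proof of Proposition 5

Let $(f,g,\pi)$ and $(f',g',\pi')$ be the two solutions, in either order. Put $u=f-f'$, $v=g'-g$ and $\tau=18\varepsilon L$.

Call an entry of a plan *heavy* if it is at least $U^{-8}$. The other entries have total mass at most $U^{-6}$. For the solution at regularization $\varepsilon_0$, the quantity $f_i+g_j-c_{ij}$ is at most $2\varepsilon_0L$ on all entries and at least $-8\varepsilon_0L$ on heavy ones. Hence $v_j\le u_i+\tau$ on heavy entries of $\pi$, and $u_i\le v_j+\tau$ on heavy entries of $\pi'$.

For $k\ge1$, let $I_k=\{i:u_i>(2k-1)\tau\}$ and $S_k=\{j:v_j>2k\tau\}$. Heavy entries of $\pi'$ in the rows $I_{k+1}$ lie in the columns $S_k$. Heavy entries of $\pi$ in the columns $S_k$ lie in the rows $I_k$. Since $\pi'_2=\pi_2\odot e^{-v/\rho}$,
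$$a(I_{k+1})\le\pi_2'(S_k)+U^{-6}\le e^{-2k\tau/\rho}\pi_2(S_k)+U^{-6}\le e^{-2k\tau/\rho}a(I_k)+2U^{-6}.$$
Thus $a(I_{k+1})\le e^{-k^2\tau/\rho}+2kU^{-6}$. For $k=\lceil\sqrt\kappa\rceil$ this is less than $1/U$, so $I_{k+1}$ is empty. It follows that $\max_iu_i\le(2k+1)\tau\le90\varepsilon L\sqrt\kappa$. ∎

### B.2 Proof of Proposition 6

Let $x^\star$ be a minimizer, $\Gamma=\Psi-\Psi(x^\star)$, and $\zeta_0=U^{-c-4}$. We describe one iteration from a point $x$ of the sublevel set.

Let $A_{ij}=w_{ij}(x)$ if this number is at least $\zeta_0$, and $A_{ij}=0$ otherwise. Compute $\tilde A$ by Lemma 7, with additive error at most $\zeta_0$ and with $\eta$ fixed below. Define
$$m(h)=\sum_{i,j}\tilde A_{ij}e^{h_i-h_j}+\sum_{e\text{ single}}w_e(x)\exp(h_e)-\sum_ia_ih_i,\qquad s_{ij}=1+\log_+\frac{\zeta_0}{w_{ij}(x)}.$$
The next iterate is $x+h$, where $h$ is given by Proposition 8.

**Accuracy of the model.** Let $h$ be admissible. Each discarded term is at most $3\zeta_0$ at both $x$ and $x+h$. On the support of $A$ we have $h_i-h_j\le1$.

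Fix a Schwartz function equal to $e^t$ for $t\le1$, and write it as $\int S(\omega)e^{\mathrm i\omega t}d\omega$. Apply (1) to $z_v=e^{\mathrm i\omega h_v}$ and integrate against $|S|$. Since $|e^{\mathrm i\omega t}-1|^2\le(4+\omega^2)\min(t^2,1)$,
$$\Big|\sum_{i,j}(\tilde A-A)_{ij}e^{h_i-h_j}\Big|\le O(\eta)\sum_{i,j}A_{ij}\min\big((h_i-h_j)^2,1\big)+O(\zeta_0).$$
By $\min(t^2,1)\le7(e^{t/2}-1)^2$ and (4), the last sum is at most $14(\Gamma(x)+\Gamma(x+h))$. So there are an absolute constant $C_0$ and a number $\nu=O(U^2\zeta_0)$ such that
$$\big|m(h)-m(0)-\Psi(x+h)+\Psi(x)\big|\le C_0\eta\big(\Gamma(x)+\Gamma(x+h)\big)+\nu.\tag{5}$$

**Progress.** Choose $1\le\Lambda=O(L)$ with $w_{ij}(x^\star)\le\zeta_0e^\Lambda$ for all pairs. Then $h^\circ=(x^\star-x)/\Lambda$ is admissible and $\|h^\circ\|_\infty\le R$. By convexity, $\Gamma(x+h^\circ)\le(1-1/\Lambda)\Gamma(x)$.

Take $C_0\eta=1/(16K\Lambda)$. Inequality (5) at $h^\circ$, together with Proposition 8 at additive error $\nu$, gives
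$$m(0)-m(h)\ge\frac{7\,\Gamma(x)}{8K\Lambda}-2\nu .$$
Applying (5) at $h$ and rearranging,
$$\Gamma(x+h)\le\Big(1-\frac1{2K\Lambda}\Big)\Gamma(x)+4\nu.$$
Since $8K\Lambda\nu\le U^{-c}/2$, the iterates stay in the sublevel set. As $\Gamma(x^0)$ is polynomially bounded, $O(K\Lambda L)=\tilde O(1)$ iterations suffice. ∎

### B.3 Proof of Lemma 7

As in [1], we work inside expanders. We need a parallel construction, and use the following result.

**Theorem 11** ([9]). *The vertices of an unweighted graph can be partitioned so that each part induces a graph of conductance at least $\phi=1/\mathrm{polylog}$, and at most half of the edges join different parts. This takes nearly linear work and polylogarithmic depth, and succeeds with high probability.*

**Decomposition.** Group the entries of $A$ into $O(L)$ classes whose weights agree within a factor $2$. Apply Theorem 11 to each class, and repeat on the edges between parts. This splits $A$ into connected bipartite pieces, each vertex belonging to $\tilde O(1)$ of them. Inequality (1) is additive, so we may treat one piece, still called $A$.

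Let $d_v$ be its weighted degrees. By Cheeger's inequality, with $z_*$ the $d$-weighted mean of $z$,
$$\sum_vd_v|z_v-z_*|^2\le O(\phi^{-2})\sum_{i,j}A_{ij}|z_i-z_j|^2.\tag{6}$$
Write $\|X\|_d$ for the operator norm of $(X_{ij}/\sqrt{d_id_j})$.

**Sampling.** Let $n_v$ be the unweighted degrees. Keep each edge independently with probability $\min(1,k/n_i+k/n_j)$, and divide its weight by this probability. Call the result $A'$ and its degrees $d'_v$.

After normalization, the random summands have norm $O(1/k)$ and total variance $O(1/k)$. For $k=O(L/\eta_1^2)$ large enough, the scalar and matrix Bernstein inequalities [26] give, with failure probability at most any prescribed power of $1/U$,
$$|d'_v-d_v|\le\eta_1d_v,\qquad\|A'-A\|_d\le\eta_1,$$
and $O(k)$ edges per vertex on average. For $\eta_1\ll\phi^2$, the lazy random walk matrix $Q$ of $A'$ then has spectral gap $\Omega(\phi^2)$.

**Restoring the degrees.** Put $\epsilon_i=d_i/d_i'-1$ on rows and $\epsilon_j=1-d_j/d_j'$ on columns. This vector has $d'$-weighted mean zero. For $t=O(L/\phi^2)$, set
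$$y=\tfrac12\sum_{s<t}Q^s\epsilon,\qquad\tilde A_{ij}=A'_{ij}(1+y_i-y_j).$$
The degree of $v$ in $\tilde A$ differs from $d_v$ by $d_v'|(Q^t\epsilon)_v|$, which is below any prescribed power of $1/U$. Moreover $\|y\|_\infty\le t\eta_1$. Hence $\tilde A\ge A'/2$ when $t\eta_1\le1/4$, and $\|\tilde A-A\|_d=O(t\eta_1)$.

Since the degrees are preserved, we may replace $z$ by $z-z_*$ on the left of (1), up to the additive error. Then (6) yields (1) with $\eta=O(t\eta_1/\phi^2)$. So $1/\eta_1=\tilde O(1)$ suffices.

**Memory.** Read the entries in batches of $n+P$, and sparsify each batch. Merge the results along a balanced binary tree, sparsifying after each merge. Only $O(L)$ sparse matrices are held at once.

Taking $z=1$ in (1), and then real parts, shows that one sparsification changes $\sum A_{ij}|z_i-z_j|^2$ by a factor $1\pm2\eta$, up to the additive error. It is therefore enough to use $\eta/O(L)$, and a smaller additive error, at each node. The nonzero entries stay within a polynomial range. There are at most $1+NM/(n+P)$ batches, each taking time $\tilde O(1+n/P)$. ∎

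## C Proofs of Section 4

### C.1 Proof of Lemma 9

We use the following result.

**Theorem 12** ([21]). *Consider a symmetric, positive definite, diagonally dominant system with nonpositive off-diagonal entries. With probability at least $1/2$, it can be solved to relative error $\epsilon$ in work linear in the number of nonzero entries and in constant depth, both up to factors polylogarithmic in the dimension, the condition number and $1/\epsilon$.*

Let $Q(h)=\langle\mu,h\rangle+\frac12h^THh$ and $h^0=0$. Given $h^k$, put
$$\mu^k=\mu+Hh^k,\qquad\omega_v=|\mu^k_v|+\frac{\zeta}{4n},\qquad X=H+\frac{\mathrm{diag}(\omega)}\lambda .$$
Set $h^{k+1}=h^k+z$, where $Xz=-\mu^k$.

The matrix $X$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $X^{-1}\ge0$ entrywise. Since $X\mathbf 1\ge|\mu^k|/\lambda$, we get $\|z\|_\infty\le\lambda$.

Let $S=\sum_v\omega_vz_v^2/\lambda$. Then $Q(h^k)-Q(h^{k+1})=S+\frac12z^THz\ge S$. Also $\mu^{k+1}_v=-\omega_vz_v/\lambda$, so
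$$\lambda\|\mu^{k+1}\|_1=\sum_v\omega_v|z_v|\le\frac\lambda2\|\mu^k\|_1+\frac\zeta8+\frac S2.$$
Iterating gives
$$\lambda\|\mu^k\|_1+Q(h^k)\le2^{-k}\|\mu\|_1+\zeta/4.$$
Take $k=\Theta(L)$ so that the right side is at most $\zeta/2$, and take $\lambda=\gamma/(2k)$.

Both claims then hold with a margin. The norms of $X$, $X^{-1}$ and $\mu^k$ are polynomially bounded, so solving each system to accuracy $U^{-O(1)}$ preserves them. Checking residuals and repeating each solve $O(L)$ times gives the stated probability. ∎

### C.2 Proof of Lemma 10

Fix a pair, and let $A_{ij}=\sum(h_i-h_j)_+$ over past steps, with $A_{ji}$ defined symmetrically. Then $x_e=A_{ij}-A_{ji}$ and $D_e=1+A_{ij}+A_{ji}$. Put $\epsilon=\gamma/64$, and let $k$ be the number of partitions per scale.

At scale $\tau$, let $\nu_{ij}$ be the fraction of partitions in which $i$ precedes $j$, and let $\bar\nu=\nu_{ij}+\nu_{ji}$. Given the past, each partition that has not separated the pair places $i$ before $j$ independently with probability $(h_i-h_j)_+/\tau$. Since $\bar\nu$ is nondecreasing, the compensator $\Lambda_{ij}$ of $\nu_{ij}$ satisfies
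$$(1-\bar\nu)A_{ij}/\tau\le\Lambda_{ij}\le A_{ij}/\tau.$$

For real $s$, the process $\exp\big(k(s\nu_{ij}-(e^s-1)\Lambda_{ij})\big)$ is a supermartingale. Apply the maximal inequality with $e^s=1\pm\epsilon^2/2$ and $k=O(L/\epsilon^4)$ large enough. With probability $1-U^{-c}$, we obtain $|\nu_{ij}-\Lambda_{ij}|\le\epsilon^2$ for all times, scales and ordered pairs.

Choose the smallest scale with $\bar\nu\le\epsilon$, and set $\hat A_{ij}=\tau\nu_{ij}$. The largest scale qualifies, because $A_{ij}+A_{ji}\le2\gamma T$. The bounds above give $|\hat A_{ij}-A_{ij}|\le4\epsilon^2\tau$.

If $\tau>1$, the failure of scale $\tau/2$ gives $\epsilon<2D_e/\tau+2\epsilon^2$. So $\tau\le4D_e/\epsilon$ in all cases, and $|\hat A_{ij}-A_{ij}|\le\gamma D_e/4$. The estimates
$$\hat D_e=1+\hat A_{ij}+\hat A_{ji},\qquad\hat u_e=\frac{s_e-\hat A_{ij}+\hat A_{ji}}{\hat D_e}$$
therefore satisfy (3). ∎

### C.3 Proof of Proposition 8

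**Preliminaries.** We write $\mathfrak e$ for errors bounded by $\zeta U^{c_0}$, where $c_0$ does not depend on $c_1$. They are made smaller than $U^{-c}$ by taking $c_1$ large. As $U$ is large, $\sigma\le10^{-3}$, $q\ge1/\sigma$ and $\gamma\le\xi/100$. All iterates satisfy $\|x_t\|_\infty\le2R$.

We work on the event where (3) holds and the calls to Step succeed. Every barrier then satisfies $d\ge1$ and $|d-D_e|\le\gamma D_e$.

Parts 1 to 3 form an induction on $t$. The hypothesis is that no pair has reached level $p+2$, and that the inputs of Step are polynomially bounded. By (3), it implies $u_e>0$ for every pair, and $v>0$ and $\bar v\le\sigma/2+4\gamma$ for every barrier.

**1. One step.** Let $E=h^TH_th$, and mark values after the step by a prime. For a barrier put $z=qh_e/d$, so that $|z|\le\sigma$, $wz=\varphi h_e$ and $wz^2=\psi h_e^2$. We have
$$\log\frac{w'}w=q\,\frac{h_e+v|h_e|}{d+|h_e|}.$$
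If $v\le\sigma$, this differs from $z$ by at most $2\sigma|z|$. Using also $|h_e|/d\le\sigma|z|$, we get
$$w'\le w(1+z+z^2+2\sigma|z|),\qquad|\varphi'-\varphi-\psi h_e|\le5\sigma\psi|h_e|,\qquad\psi'\ge\psi/2.$$
The terms of $m$ satisfy the same bounds with $z=h_e$, and without the summand $2\sigma|z|$.

If $v>\sigma$, then $v$ and $v'$ both exceed $\bar v$, so $w,w'\le\zeta$. Such barriers, and newly created ones, contribute only $\mathfrak e$ to values and gradients.

Put $\Phi_t=m(x_t)+W_t$ and $\mu=r_t/k_t+y_t$. Summing these bounds and using the Cauchy–Schwarz inequality,
$$\Phi_{t+1}\le\Phi_t+\langle r_t+y_t,h\rangle+E+2\sigma\sqrt{W_tE}+\mathfrak e.\tag{7}$$
Up to an error $\mathfrak e$ in $\ell^1$, we also have $\nabla_{t+1}=\nabla_t+H_th+y_{t+1}$. Hence
$$\|r_{t+1}\|_1\le(1-1/k_t)\|r_t\|_1+\|\mu+H_th\|_1+\mathfrak e.\tag{8}$$

Set $Y_0=(h^{\rm init})^TH_0h^{\rm init}$ and $Y_{t+1}=E/64\ge50\sigma^2E$. The bounds on $\varphi'$ and $\psi'$ show that, at all times,
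$$|\langle y_t,z\rangle|\le\sqrt{Y_t\;z^TH_tz}\qquad\text{for all }z\in\mathbb R^V.\tag{9}$$

**2. A Lyapunov function.** Write $k=k_t$. Add (7), $k\lambda$ times (8), and $k$ times (2). The terms $\langle r_t,h\rangle$ and $\|\mu+H_th\|_1$ cancel. With (9), this leaves
$$\Phi_{t+1}+k\lambda\|r_{t+1}\|_1\le\Phi_t+(k-1)\lambda\|r_t\|_1+k\sqrt{Y_tE}+E+2\sigma\sqrt{W_tE}-\frac{kE}2+\mathfrak e.$$
We now use
$$k\sqrt{Y_tE}\le2kY_t+\frac{kE}8,\qquad E\le\frac{kE}8,\qquad2\sigma\sqrt{W_tE}\le\frac{kE}8+\frac{8\sigma^2W_t}k,$$
and $kE/8\ge4k_{t+1}Y_{t+1}$. The quantity
$$\mathcal P_t=\Phi_t+\big(k_t-\tfrac12\big)\lambda\|r_t\|_1+4k_tY_t$$
therefore satisfies
$$\mathcal P_{t+1}\le\mathcal P_t-\frac\lambda2\|r_t\|_1-2k_tY_t+\frac{8\sigma^2W_t}{k_t}+\mathfrak e.\tag{10}$$

Let $\Delta\ge0$ be the largest decrease $m(0)-m(x)$ among the candidate outputs produced so far, and let $A=-\langle\nabla_0,h^{\rm init}\rangle$. By (2), $\lambda\|r_0\|_1+Y_0/2\le A+\zeta$. Consequently
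$$m(h^{\rm init}/4)\le m(0)-A/4+Y_0/16\le m(0)-A/8+\mathfrak e,$$
and $\mathcal P_0\le m(0)+O(\Delta)+\mathfrak e$.

We also have $\mathcal P_t\ge m(0)-\Delta+W_t$, and $\sum_{t<T}8\sigma^2/k_t=O(1/L)\le1/2$. Summing (10), we first bound the largest $W_s$, and then obtain
$$\max_{s\le t+1}W_s+\sum_{s\le t}\big(\lambda\|r_s\|_1+k_sY_s\big)\le O(\Delta)+\mathfrak e.\tag{11}$$

Since $\Delta\le m(0)+2R$, the quantities $W_{t+1}$, $\mathcal P_{t+1}$, $\|r_{t+1}\|_1$ and the terms of $m(x_{t+1})$ are polynomially bounded, with exponents independent of $t$ and $c_1$. This bounds the next inputs of Step. For large $c_1$ it also gives $W_{t+1}\le1/\zeta$.

**3. Admissibility.** A step changes $u_e$ by at most $2\gamma(1+|u_e|)$. By (3), if $\hat u_e>\theta_l$ before a step, then $\hat u_e>\theta_l-8\gamma>\theta_l-\xi$ after it. Levels start at $-1$ and thus rise by at most one per step.

Consider a barrier created at level $l\le p$. Then $\bar v>\theta_{l+1}-4\gamma$. Its weight never exceeds $1/\zeta$, so
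$$v\ge\bar v-2\log(1/\zeta)/q=\bar v-\xi/4.$$
Hence $\hat u_e>\theta_{l+1}-\xi/4-8\gamma>\theta_{l+2}$. We have proved:

$(*)$ *A pair that receives a barrier at level $l\le p$ never reaches level $l+2$ afterwards.*

A pair that reaches level $p$ is inspected and receives a barrier with probability one. So no pair reaches level $p+2$. This closes the induction and shows that all iterates are admissible. The point $h^{\rm init}/4$ is admissible because $s_e\ge1$.

**4. Number of barriers.** The history of one partition is determined by an ordering of $V$ compatible with its final blocks, together with the time, if any, at which each of the $n-1$ gaps became a boundary. The $J$ partitions thus have at most $e^B$ joint histories, where
$$B=nJ\log(n(T+1))=\tilde O(n).$$
In an aborted run, the history is frozen at the last step, up to which Parts 1 to 3 remain valid.

A history determines the level of every pair at every time. Let $l_e$ be the largest level of $e$, and put
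$$Z=\sum_{e:\ l_e\ge2}2^{\,l_e-2-p}.$$
Fix a history with all $l_e\le p+1$. For each pair with $l_e\ge2$, it specifies the first time at which the pair has level $l_e-2$. If this history occurs on our event, the pair is inspected at that time, and by $(*)$ its first coin at that time fails.

The coins are fresh. The probability that all these specified coins are tossed at the specified levels and fail is therefore at most $\prod_e(1-2^{\,l_e-2-p})\le e^{-Z}$. By a union bound, the actual history has $Z\le B+cL$, except with probability $U^{-c}$.

Each pair is inspected at most $J$ times, and $2^p\ge NM$. The success probabilities of all the coins tossed thus sum to some $\Sigma\le J(4Z+2)$. If $X$ counts the successes, then $\exp(X-2\Sigma)$ is a supermartingale. So $X\le2\Sigma+cL$, except with probability $U^{-c}$. A cap $B_{\max}=O(J(B+L))=\tilde O(n)$ is therefore not reached, with high probability.

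**5. Complexity.** Store each partition as an array sorted by blocks, with rows before columns inside each block. A refinement is a sort. The newly separated pairs form $O(n)$ rectangles, which are distributed among the processors by prefix sums without being stored.

All other operations involve $\tilde O(n)$ terms and barriers. A step with $I_t$ inspections hence takes time $\tilde O(1+(n+I_t)/P)$ and memory $\tilde O(n+P)$. Since $\sum_tI_t\le JNM$ and $T=\tilde O(R)$, the complexity is $(NM+nR,R)$.

**6. Progress.** By (11), there is $t\in[T/2,T)$ with
$$\lambda T\|r_t\|_1+T^2Y_t+W_t\le O(\Delta)+\mathfrak e.\tag{12}$$
Let $z=x^\circ-x_t$, so that $\|z\|_\infty\le3R$. Put $S=\sum w_e(x_t)z_e^2$, summing over the terms of $m$. From $e^s-1-s\ge s^2/(2+|s|)$ we get
$$m(x_t)-m(x^\circ)\le-\langle r_t+y_t,z\rangle+\sum_{\rm barriers}\varphi z_e-\frac S{8R}.$$

Admissibility of $x^\circ$ gives $z_e\le s_e-(x_t)_e$, hence $\varphi z_e\le qwv$. Now $wv\le w$ if $v\le1$, and $wv\le\zeta$ otherwise. The sum over barriers is thus at most $qW_t+\mathfrak e$. By (9),
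$$|\langle y_t,z\rangle|\le\sqrt{Y_t}\big(\sqrt S+6Rq\sqrt{W_t}\big)\le\frac S{8R}+2RY_t+6Rq\sqrt{Y_tW_t}.$$

Combining these bounds with (12) and $R/T\le\gamma=O(L\lambda)$,
$$m(x_t)-m(x^\circ)\le3R\|r_t\|_1+2RY_t+6Rq\sqrt{Y_tW_t}+qW_t+\mathfrak e\le O(q)\Delta+\mathfrak e.$$
Since $m(0)-m(x_t)\le\Delta$, we conclude that $m(0)-m(x^\circ)\le K\Delta+\mathfrak e$ with $K=O(q)=\tilde O(1)$. The output of Algorithm 1 achieves the decrease $\Delta$, which proves the proposition. ∎
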